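\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[bookmarks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[An elementary classification of signals]{Classifying signals under a finite Abelian group action: an elementary construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a finite Abelian group $G$ act unitarily on $\CC^N$. Cahill, Contreras and Contreras Hip proved that the orbits are separated by a map into $\CC^{3N+1}$ that grows linearly and is Lipschitz on signals with a common support. Their proof, like the later one by max filtering, finds the map through a dimension count. We give a short proof that writes the map down and verifies it with the orthogonality of characters and the triangle inequality. The map takes values in $\CC^{2N}$, raises only phases to powers, and is Lipschitz on the whole space. One further paragraph shows that it is bi-Lipschitz on $\CC^N/G$.
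\end{abstract}

\maketitle

\section{Introduction}

In many classification problems two signals count as the same when a symmetry, such as a translation of an image, carries one to the other. One then wants a short list of stable measurements that identifies a signal up to symmetry. Invariant polynomials separate the orbits of a finite group, but their high degrees make them unstable. Cahill, Contreras and Contreras Hip turned them into Lipschitz measurements for cyclic groups in \cite{cyclic}. In \cite{source} (see also \cite{journal}) they treated all finite Abelian groups, using $3N+1$ measurements in which no modulus is raised to a power. That proof starts from the description of separating monomials due to Domokos \cite{domokos}, and compresses the monomials with a generic linear map supplied by algebraic geometry.

The simplest proof of their theorem that we know in the literature comes from the max filters $x\mapsto\max_{g}\operatorname{Re}\langle gx,z\rangle$ of Cahill, Iverson, Mixon and Packer. These are Lipschitz, and $4N$ of them with generic templates $z$ separate orbits \cite[Lemma 2 and Corollary 13]{maxfilter}. Balan and Tsoukanis \cite{BT} showed that the resulting map is bi-Lipschitz. Separation is again proved by counting dimensions: following Dym and Gortler \cite{DG}, the set of bad templates is bounded using the Tarski--Seidenberg theorem and the dimension theory of semialgebraic sets. Explicit constructions are known as well, but they do not yield the theorem. Dufresne's $2N-1$ sums of monomials concern certain cyclic actions and are not Lipschitz in general (\cite{dufresne}; see \cite[Proposition 5.1]{DJ}). The bi-Lipschitz maps of \cite[Section 6]{CIM} need a free action on the sphere, and those of Derksen \cite{derksen} may have many components.

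Here we remove the dimension count altogether. Suppose $g^n=1$ for all $g\in G$, and use coordinates in which the action is diagonal. The $N$ measurements
\[
|x_j|\left(\frac{x_j}{|x_j|}\right)^n
\]
determine each entry of $x$ up to an $n$-th root of unity, so only finitely many candidates remain. On a given support, \emph{a single} further measurement decides among them: a sum of invariant monomials in the phases, with weights $n^{-1},n^{-2},\dots$. Since these monomials all have modulus one, the first of them that changes cannot be cancelled by the rest. Finally, supports of equal size can share a coordinate, so $N$ further measurements suffice. We add four remarks on scope and credit.

\begin{itemize}
\item[1)] The proof uses no result from the papers above and makes no generic choice. Its inputs are the simultaneous diagonalization of commuting unitary matrices and the fact that a nontrivial character of a finite group sums to zero.
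\item[2)] Putting the powers on the phases, damping by a smallest modulus, and the estimate \eqref{phase} all come from \cite{source}. The groups of invariant exponents and their generators are used in \cite{domokos,HL}. Kovalev \cite[Proposition 3.3]{kovalev} has a related Lipschitz encoding for finite sets of colors, with one coordinate for each test. Supplementing the invariants of a larger reflection group, as we do, also appears in \cite[Section 4.1]{distortion}.
\item[3)] Adding up terms whose supports have the same size is a device familiar from the lemma of Schmitt and Vogel \cite{SV}, and is akin to Dufresne's sums. Weighting by the gaps between sorted entries is the device behind the Lov\'asz extension \cite{lovasz}; see also \cite[Section 4]{kovalev}. Domination by the first term is the argument of Cauchy's bound for the roots of a polynomial. Our contribution is to combine these so that they replace the generic dimension reduction.
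\item[4)] Max filtering applies to every finite group, whereas our argument needs $G$ to be Abelian, as in \cite{source}. The lower Lipschitz constant that we obtain in addition is exponentially small in $N$, and we make no claim of good numerical conditioning.
\end{itemize}

Section \ref{s:main} states the results, and Section \ref{s:proof} contains the entire proof of the main theorem. The remaining sections are supplements. Section \ref{s:more} gives the lower Lipschitz bound and the case of images, and Section \ref{s:fewer} gives a variant with $N+1$ measurements.

\section{Notation and main results}\label{s:main}

Throughout, $G$ is a finite Abelian group acting unitarily on $\CC^N$. The orbit of $x$ is denoted by $[x]$, and
\[
d_G([x],[y])=\min_{g\in G}\norm{x-gy}.
\]
A map $\Phi$ \emph{separates orbits} if $\Phi(x)=\Phi(y)$ holds exactly when $[x]=[y]$. We put $\supp x=\{j:x_j\neq0\}$. The statement to be proved is the following.

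\begin{theorem}[{\cite[Theorem 2.2]{source}}]\label{old}
There are a map $\Phi:\CC^N\to\CC^{3N+1}$ and a constant $C$ such that $\Phi$ separates orbits, its components grow linearly in the moduli of the entries, and
\[
\norm{\Phi(x)-\Phi(y)}\le C\,d_G([x],[y])\qquad\text{whenever }\supp x=\supp y.
\]
\end{theorem}

\subsection{Main results}

Fix an integer $n\ge3$ such that $g^n=1$ for all $g\in G$.

\begin{theorem}\label{main}
There is an explicit map $\Phi:\CC^N\to\CC^{2N}$ that separates orbits and satisfies
\begin{equation}\label{upper}
\norm{\Phi(x)-\Phi(y)}\le 9nN\,d_G([x],[y])\qquad\text{for all }x,y\in\CC^N.
\end{equation}
Each component of $\Phi(x)$ has modulus at most $\norm{x}$, and $\Phi(tx)=t\Phi(x)$ for $t\geq0$.
\end{theorem}

Since $\norm{x}\le\sum_j|x_j|$, appending $N+1$ zeros gives Theorem \ref{old}. The growth is also linear in the more literal sense of the construction in \cite{source}: in coordinates that diagonalize the action, each component is a modulus, or a difference of two moduli, times a polynomial in the phases. See \eqref{phi} and \eqref{sorted}.

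Theorem \ref{main} is unaffected by a unitary change of coordinates. From now on we therefore assume that
\[
gx=(g_1x_1,\dots,g_Nx_N),
\]
where each $g\mapsto g_j$ is a homomorphism from $G$ to the group $\mu_n$ of $n$-th roots of unity. Vectors are multiplied entrywise. We write $x_j=|x_j|u_j$ and $y_j=|y_j|v_j$, where $u$ and $v$ are \emph{phase vectors}, that is, $|u_j|=|v_j|=1$ for all $j$. The phase of a zero entry is chosen arbitrarily.

\section{An explicit $G$-invariant Lipschitz transform}\label{s:proof}

\subsection{One Invariant Measurement for Each Support}

Let $S\subset\{1,\dots,N\}$ be nonempty. Identify $\ZZ_n$ with $\{0,\dots,n-1\}$, and write $u^a=\prod_{j\in S}u_j^{a_j}$ for $a\in\ZZ_n^S$. The invariant exponents form a group
\[
A_S=\{a\in\ZZ_n^S: g^a=1\text{ for all }g\in G\}.
\]

\begin{definition}
Let $a(S,1),\dots,a(S,p)$ be any list of generators of $A_S$, for instance all its elements, padded with zeros so that $p$ does not depend on $S$. For a phase vector $u$, set
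\[
F_S(u)=\sum_{i=1}^p n^{-i}u^{a(S,i)}.
\]
\end{definition}

Clearly $|F_S(u)|\le1$, and $F_S(gu)=F_S(u)$ for $g\in G$.

\begin{lemma}\label{key}
Let $\zeta\in\mu_n^N$, and suppose that no $g\in G$ agrees with $\zeta$ on $S$. Then $|F_S(\zeta u)-F_S(u)|\ge n^{-p-1}$ for every phase vector $u$.
\end{lemma}

\begin{proof}
Sum $\zeta^a\,\overline{g^a}$ over $g\in G$ and $a\in\ZZ_n^S$ in both orders. A nontrivial character sums to zero, so
\[
|G|\sum_{a\in A_S}\zeta^a=n^{|S|}\,\#\{g\in G: g_j=\zeta_j\text{ for all }j\in S\}=0.
\]
Hence $\zeta^a\ne1$ for some $a\in A_S$, and there is a first index $m$ with $\zeta^{a(S,m)}\neq1$. An $n$-th root of unity other than $1$ is at distance at least $2\sin(\pi/n)\ge4/n$ from $1$. Therefore, as $n\ge3$,
\begin{align*}
|F_S(\zeta u)-F_S(u)|&=\Big|\sum_{i=m}^p n^{-i}\big(\zeta^{a(S,i)}-1\big)u^{a(S,i)}\Big|\\
&\ge n^{-m}\Big(\frac4n-\frac2{n-1}\Big)\ge n^{-p-1}.\qedhere
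\end{align*}
\end{proof}

\subsection{The Transform $\Phi$}

With $t_+=\max\{t,0\}$ and $\max\emptyset=0$, let
\[
w_S(x)=\Big(\min_{j\in S}|x_j|-\max_{j\notin S}|x_j|\Big)_+ .
\]
If $w_S(x)>0$, then the moduli indexed by $S$ are strictly larger than all the others. So, for a given $x$, \emph{at most one set of each size has nonzero weight}.

\begin{definition}
We define $\Phi=(P_1,\dots,P_N,Q_1,\dots,Q_N)$ by
\begin{equation}\label{phi}
P_j(x)=|x_j|\,u_j^n,\qquad Q_k(x)=\sum_{|S|=k}w_S(x)F_S(u).
\end{equation}
\end{definition}

Any term that involves the phase of a zero entry vanishes, so $\Phi$ is well defined.

\begin{proposition}\label{sep}
The map $\Phi$ separates orbits.
\end{proposition}

\begin{proof}
The vector $gx$ has the same moduli as $x$ and has phase vector $gu$, so $\Phi(gx)=\Phi(x)$. Conversely, let $\Phi(x)=\Phi(y)$. The equations $P_j(x)=P_j(y)$ say that $y=\zeta x$ for some $\zeta\in\mu_n^N$. If $x=0$, we are done. Otherwise let $S=\supp x$ and $k=|S|$. Then $w_S(x)>0$, so all other sets of size $k$ have weight zero, and
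\[
0=Q_k(y)-Q_k(x)=w_S(x)\big(F_S(\zeta u)-F_S(u)\big).
\]
By Lemma \ref{key}, some $g\in G$ agrees with $\zeta$ on $\supp x$. Thus $y=gx$.
\end{proof}

\begin{proposition}\label{lip}
The map $\Phi$ satisfies \eqref{upper}.
\end{proposition}

\begin{proof}
For every $j$,
\begin{equation}\label{phase}
|x_j|\,|u_j-v_j|=\big|x_j-y_j+(|y_j|-|x_j|)v_j\big|\le2|x_j-y_j|.
\end{equation}
Each term in \eqref{phi} has the form $w(x)F(u)$, where $|F|\le1$, $w$ is $2$-Lipschitz, and
\[
0\le w(x)\le\min_{j\in S}|x_j|,\qquad |F(u)-F(v)|\le n\sum_{j\in S}|u_j-v_j|.
\]
Here $S=\{j\}$ in the case of $P_j$, and the last bound follows from $|u^a-v^a|\le\sum_j a_j|u_j-v_j|$. By \eqref{phase},
\begin{align*}
|w(x)F(u)-w(y)F(v)|&\le w(x)|F(u)-F(v)|+|w(x)-w(y)|\\
&\le 2n\sum_{j\in S}|x_j-y_j|+2\norm{x-y}\le3n\sqrt N\norm{x-y}.
\end{align*}
At most two sets $S$ contribute to $Q_k(x)-Q_k(y)$, so each of the $2N$ components of $\Phi$ is $6n\sqrt N$-Lipschitz. Hence $\norm{\Phi(x)-\Phi(y)}\le9nN\norm{x-y}$. Now replace $y$ by $gy$, which leaves $\Phi(y)$ unchanged, and minimize over $g$.
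\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Propositions \ref{sep} and \ref{lip} give separation and \eqref{upper}. The identity $\Phi(tx)=t\Phi(x)$ is clear from \eqref{phi}. Each component of $\Phi(x)$ has at most one nonzero term, and its modulus is at most $\max_j|x_j|\le\norm{x}$.
\end{proof}

\section{Further Properties of the Transform}\label{s:more}

The sums defining $Q_k$ can be evaluated by sorting. Arrange the moduli of $x$ as $r_1\ge\dots\ge r_N$, put $r_{N+1}=0$, and let $S_k$ be the set of indices of the first $k$ of them, with $S_0=\emptyset$. Then, however ties are broken,
\begin{equation}\label{sorted}
Q_k(x)=(r_k-r_{k+1})F_{S_k}(u).
\end{equation}
A subgroup of $\ZZ_n^S$ needs at most $|S|$ generators. We may thus take $p=N$, and each $Q_k(x)$ then involves at most $N$ monomials.

\subsection{A Lower Lipschitz Bound}

The next estimate is not part of Theorem \ref{old}. It shows that $\Phi$ shares the bi-Lipschitz property of generic max filters \cite{BT}.

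\begin{proposition}
For all $x,y\in\CC^N$,
\[
d_G([x],[y])\le21N^2n^{p+2}\norm{\Phi(x)-\Phi(y)}.
\]
\end{proposition}

\begin{proof}
Let $\delta=\norm{\Phi(x)-\Phi(y)}$. Choose $\zeta\in\mu_n^N$ so that the angle $\theta_j$ between $\zeta_ju_j$ and $v_j$ is at most $\pi/n$ for every $j$. The angle between $u_j^n$ and $v_j^n$ is then $n\theta_j\in[\theta_j,\pi]$, and the law of cosines gives $|\zeta_jx_j-y_j|\le|P_j(x)-P_j(y)|$. Hence $\norm{\zeta x-y}\le\delta$, and by \eqref{upper},
\[
\norm{\Phi(\zeta x)-\Phi(x)}\le(9nN+1)\delta\le10nN\delta.
\]
Let $m\in\{0,\dots,N\}$ be the largest index for which some $g\in G$ agrees with $\zeta$ on $S_m$. For this $g$ we have $\norm{\zeta x-gx}\le2\sqrt N\,r_{m+1}$. Lemma \ref{key} applies to every $S_k$ with $k>m$, so \eqref{sorted} yields
\[
r_{m+1}=\sum_{k>m}(r_k-r_{k+1})\le n^{p+1}\sum_{k>m}|Q_k(\zeta x)-Q_k(x)|\le10N^{3/2}n^{p+2}\delta.
\]
Therefore $\norm{y-gx}\le\delta+20N^2n^{p+2}\delta$.
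\end{proof}

\subsection{The Case of Images}

Let $\ZZ_s\times\ZZ_t$ act on $s\times t$ images by cyclic shifts of the rows and columns, and let $n\ge3$ be a common multiple of $s$ and $t$. The discrete Fourier transform diagonalizes this action. For a set $S$ of frequencies $(\alpha,\beta)$, the group $A_S$ consists of the solutions of
\[
\sum_{(\alpha,\beta)\in S}\alpha\,a_{\alpha\beta}\equiv0\pmod s,\qquad
\sum_{(\alpha,\beta)\in S}\beta\,a_{\alpha\beta}\equiv0\pmod t.
\]
Applied to the Fourier coefficients, \eqref{phi} is an explicit bi-Lipschitz embedding of images modulo translation into $\CC^{2st}$.

\section{A Transform with Fewer Measurements}\label{s:fewer}

If the action is diagonal and stability is required only on a common support, then just one of the measurements $Q_k$ is needed at a time.

\begin{corollary}
For a diagonal action, Theorem \ref{old} holds with $\CC^{N+1}$ in place of $\CC^{3N+1}$.
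\end{corollary}

\begin{proof}
Put $Q_0=0$ and $\Psi(x)=(P_1(x),\dots,P_N(x),Q_{|\supp x|}(x))$. This map is invariant, and its first $N$ components determine $\supp x$. The proof of Proposition \ref{sep} uses only the components kept in $\Psi$, so $\Psi$ separates orbits. On signals with a given support, $\Psi$ is a fixed selection of the components of $\Phi$, and so it inherits the growth and Lipschitz bounds of Theorem \ref{main}.
\end{proof}

\end{document}
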